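\documentclass[11pt,letterpaper,onecolumn]{quantumarticle}
\pdfoutput=1
\usepackage{amsmath,amssymb,amsthm,physics,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\NL}{N_{\rm LOCC}}

\begin{document}

\title{Sample-optimal tomography of low-rank states without remote entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A single quantum computer learns a $d$-dimensional state of rank $r$ to trace-norm error $\epsilon$ from $\Theta(dr/\epsilon^2)$ copies, by measuring all of them jointly. We show that a network of $M$ processors with only classical links attains the same rate, with an absolute constant, whenever its largest node has dimension at least $3^Mr^2\log d$. Only that node needs a quantum memory, and all communication is one-way. With a memory at each of a fixed number of equal nodes, the optimal rate is reached up to rank $d^{1/(M+1)}$, apart from logarithms. We also prove that a restriction on the rank is necessary, even with unlimited local memories and interaction. For two nodes of dimensions $d_B\geq d_A^3$ and sufficiently small inverse-polynomial error, the two bounds determine the exponent of the sample complexity at every rank. The rate is $(dr+d_A^2r\min\{r,d_B\})/\epsilon^2$, so remote entanglement begins to help at rank $d_B/d_A$.
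\end{abstract}

\maketitle

\section{Introduction}

One route to large quantum computers is to build small processors and connect them \cite{Caleffi,Main}. The links are usually the weakest part of such a machine. A method for characterizing it should therefore use the links as little as possible, especially when the state under study is meant to test them.

For quantum state tomography on one processor, the cost is well understood. Learning a rank-$r$ state in dimension $d$ to trace-norm error $\epsilon$ takes $\Theta(dr/\epsilon^2)$ copies with collective measurements \cite{OW,Haah,SSW}. It takes $\Theta(dr^2/\epsilon^2)$ copies if they are measured one at a time \cite{Guta,Chen,NZ}, and the intermediate case of bounded batches has also been settled \cite{Keskin,NZ}. These algorithms act on whole copies of the state. On a network they would need remote entanglement.

M\"attig-V\'asquez, Delgado and Pereira \cite{MDP} studied tomography on $M$ nodes that trust their own operations and communicate classically. Their projected least-squares protocol uses $\mathcal{O}(2^Mdr^2\log d/\epsilon^2)$ copies, a factor $2^Mr\log d$ above the global optimum. How much of this factor is really due to the absence of remote entanglement? Local operations and classical communication (LOCC) allow a node to store its shares of many copies and measure them jointly, so the single-copy lower bounds do not answer the question. For bipartite pure states, Matsumoto showed that the entanglement of the state can replace a quantum link asymptotically \cite{Matsumoto}, and Leone et al.\ gave a finite-sample protocol with overhead $\mathcal{O}(\log d/\epsilon^2)$ \cite{Leone}. Mixed states may have no distillable entanglement. For them, the LOCC protocols we know of \cite{MDP,Tirone} do not beat the single-copy rate.

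We prove that for low-rank states the whole factor can be removed. The starting point is that the conditional state of one node, given a basis measurement on all the others, has rank at most $r$. That node can learn the supports of all its conditional states from $\mathcal{O}(dr/\epsilon^2)$ copies. The supports confine the unknown state to a much smaller subspace, in which the missing coherences are cheap to estimate.

We then show that this cannot continue to all ranks. We prove a rank-dependent lower bound for every separable measurement on all the copies, and hence for every LOCC protocol. When one node holds at least three quarters of the qubits, the exponents of the two bounds agree at every rank, for small enough inverse-polynomial error.

\section{Tomographic Protocol}\label{sec:protocol}

The network has $M\geq2$ nodes of dimensions $2\leq d_1\leq\dots\leq d_M$, and $d=\prod_jd_j$. We call the largest node the hub and denote it by $B$. The other nodes together form the system $A$, so $d_B=d_M$ and $d_A=d/d_B$. The unknown state $\rho$ has rank at most $r\leq d$, and we write
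\begin{align}
b=\min\{r,d_B\}.
\end{align}
Let $\NL$ be the least number of copies from which an LOCC protocol outputs, for every such $\rho$, a state $\hat\rho$ with $\|\hat\rho-\rho\|_1\leq\epsilon$ with probability at least $2/3$. Local memories and rounds of communication are unrestricted in this definition. The symbols $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ denote the trace, Hilbert--Schmidt and operator norms.

Our protocol has three steps.
\begin{enumerate}
\item \emph{Supports.} On $N_1$ copies, the nodes of $A$ measure in the computational basis and send the joint outcome $x$ to the hub. The hub sorts its shares by $x$. A collective measurement on each group returns a projector $S_x$ of rank at most $b$ (Appendix~\ref{ap:support}). Set
\begin{align}
\Pi=\sum_x\dyad{x}\otimes S_x. \label{eq:Pi}
\end{align}
This projector has rank at most $d_Ab$. It is classical data and is never applied to the state.

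\item \emph{Coherences.} On $N_2$ new copies, compute an estimate $\hat L$ of $\Pi\rho\Pi$ in one of two ways (Appendix~\ref{ap:coherence}).

(a) Every node measures each copy with a projective 3-design, such as a Haar-random basis or, for qubits, a random Clifford basis \cite{KG}. From the outcomes $v_1,\dots,v_M$ form
\begin{align}
X=\bigotimes_{j=1}^M\left[(d_j+1)\dyad{v_j}-\I_j\right]. \label{eq:X}
\end{align}
Clip the large eigenvalues of $\Pi X\Pi$ and average over the copies.

(b) Every node of $A$ measures superpositions of two basis vectors. The outcomes specify a pair $(x,y)$, and the hub performs collective tomography on the span of the ranges of $S_x$ and $S_y$.

\item \emph{Projection.} Keep the $r$ largest singular values of $\hat L$, obtaining $\hat L_r$. Output a state $\hat\rho$ closest to $\hat L_r$ in trace norm.
\end{enumerate}
The nodes of $A$ store no quantum information and receive no messages.

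\section{Rigorous sample complexity bounds}

\begin{theorem}\label{theo:main}
There is an absolute constant $C$ with the following property. For every $0<\epsilon\leq1$ and every state of rank at most $r$, the protocol of Section~\ref{sec:protocol} achieves $\|\hat\rho-\rho\|_1\leq\epsilon$ with probability at least $2/3$ using at most
\begin{align}
\frac{C}{\epsilon^2}\Big(dr+d_A\,b\,r\,\min\{3^Mr\log d,\;16^Md_A\}\Big) \label{eq:upper}
\end{align}
copies.
\end{theorem}

The proof is in Appendices~\ref{ap:support} and~\ref{ap:coherence}. Scharnhorst, Spilecki and Wright \cite{SSW} proved that arbitrary global measurements need $\Omega(dr/\epsilon^2)$ copies for all $\epsilon$ below an absolute constant $\epsilon_0$. Hence the protocol is optimal whenever the first term of Eq.~\eqref{eq:upper} dominates.

\begin{corollary}\label{cor:optimal}
If $3^Mr^2\log d\leq d_B$ or $16^Mrd_A\leq d_B$, then for all $\epsilon\leq\epsilon_0$,
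\begin{align}
\NL=\Theta\left(\frac{dr}{\epsilon^2}\right),
\end{align}
with constants independent of the number of nodes.
\end{corollary}

For example, $M$ nodes of $k$ qubits each are as efficient as a single processor as soon as $k\geq1.6M+2\log_2r+\log_2(Mk)$. A low-rank state of $n$ qubits can thus be spread over order $\sqrt n$ nodes at only a constant cost in copies. For growing $r$ some quantum memory is necessary, since even global adaptive single-copy measurements need $\Omega(dr^2/\epsilon^2)$ copies \cite{NZ}.

If every node has a memory, the nodes can take turns as the hub. The resulting subspaces have a small approximate intersection, which gives the following bound.

\begin{theorem}\label{theo:many}
For every $M$ there is a constant $C_M$ such that, for $0<\epsilon\leq1$,
\begin{align}
\NL\leq\frac{C_M}{\epsilon^2}\Big(dr+r^2(\log d)^{M^2}\prod_{j=1}^M\min\{r,d_j\}\Big).
\end{align}
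\end{theorem}

The proof is in Appendix~\ref{ap:many}. For a fixed number of equal nodes, the optimal rate therefore holds whenever $r^{M+1}(\log d)^{M^2}\leq d$.

\section{When remote entanglement is necessary}

The next theorem shows that the second term of Eq.~\eqref{eq:upper} reflects a real obstruction.

\begin{theorem}\label{theo:lower}
For every $\eta>0$ there are $c_\eta,C_\eta>0$ such that, for two nodes with $d_A\leq d_B$, every $r\leq d$ and every $\epsilon\leq d^{-C_\eta}$,
\begin{align}
\NL\geq c_\eta\,\frac{r\,\min\{r,d_A^2\}\,\min\{r,d_B\}}{d_A^{\eta}\,\epsilon^2\log^3(1/\epsilon)}. \label{eq:lower}
\end{align}
The bound holds for all measurements whose effects are separable between the two nodes.
\end{theorem}

The proof occupies Appendices~\ref{ap:fisher} and~\ref{ap:hard}. It combines a bound on the trace of the Fisher information with the van Trees inequality, as in \cite{GM}. Rotating the support of a flat state, and localizing the parameter in operator norm, follow Nayak and Zhou \cite{NZ}. Two further difficulties arise here. First, both nodes measure arbitrarily many copies jointly, so the information bound must use separability alone. Second, a low-rank model is singular: a small rotation places a second-order weight outside the original support, and a protocol can learn from this weight. We hide it under a separable state of low rank whose partial transpose has full rank.

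Theorem~\ref{theo:lower} applies to any network after grouping its nodes into two parties. If $r\geq d_A^2$, its numerator is $d_A^2br$, which matches the second term of Eq.~\eqref{eq:upper}. If $r\leq d_A^2$ and $d_B\geq d_A^3$, then $d_A^2br\leq dr$ and the bound of \cite{SSW} applies. This proves the following.

\begin{corollary}\label{cor:all}
Fix $M$ and $\eta$, and let $\epsilon\leq d^{-C_\eta}$. Suppose that $d_B\geq d_A^3$, or that $d_B\geq d_A$ and $r\geq d_A^2$. Then, up to a factor $\mathcal{O}(d_A^\eta\log^3(1/\epsilon))$, the sample complexity $\NL$ equals
\begin{align}
\frac{1}{\epsilon^2}\times
\begin{cases}
dr, & r\leq d_B/d_A,\\
d_A^2r^2, & d_B/d_A\leq r\leq d_B,\\
d_A\,dr, & r\geq d_B.
\end{cases}
\end{align}
\end{corollary}

The advantage of remote entanglement is thus bounded up to rank $d_B/d_A$. It then grows linearly with the rank, and saturates at $d_A$.

\section{Conclusions}

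For low-rank states, classical links and one local quantum memory suffice to reach the best sample complexity that quantum mechanics allows. For a network with a dominant node we have also located the rank at which this stops, and found the exponent of the cost beyond it.

Two gaps remain. For two equal nodes, Theorems~\ref{theo:many} and~\ref{theo:lower} place the threshold rank between $d^{1/3}$ and $d^{1/2}$, and we do not know its exponent. Also, while the upper bounds hold at every accuracy, Theorem~\ref{theo:lower} needs inverse-polynomial error and loses the factor stated in Corollary~\ref{cor:all}. We have not proved it for constant $\epsilon$.

\appendix

\section{Conditional supports}\label{ap:support}

We use two known results. The random purification channel \cite{TWZ}, \cite[Theorem~1.1]{PSTW} maps $n$ copies of a state of rank at most $b$ on $\C^D$ to $\E\dyad{\psi}^{\otimes n}$, where $\psi\in\C^D\otimes\C^b$ is a uniformly random purification. Hayashi's measurement \cite{Hayashi} on $n$ copies of a pure state $\psi$ in dimension $Db$ returns a unit vector $v$ with $\E|\langle v|\psi\rangle|^2=(n+1)/(n+Db)$. Their composition is an algorithm of \cite{PSTW}. The general idea of first locating a subspace and then learning inside it also appears in \cite{SSW}.

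\begin{lemma}\label{lem:support}
Let any node act as the hub, and let the others measure in any product orthonormal basis. Then Step~1 returns a projector of the form \eqref{eq:Pi} with
\begin{align}
\E\Tr[\rho(\I-\Pi)]\leq dr/N_1.
\end{align}
\end{lemma}

\begin{proof}
Let $D$ be the dimension of the hub and $b=\min\{r,D\}$. Write $\bra{x}\rho\ket{x}=p_x\sigma_x$, where $\sigma_x$ is a state of rank at most $b$. Given the outcomes, the hub holds $n_x$ independent copies of each $\sigma_x$. It purifies them and applies Hayashi's measurement, obtaining $v$. Let $S_x$ project onto the support of the reduced state of $v$ on $\C^D$. Then $S_x$ has rank at most $b$ and $S_x\otimes\I\succeq\dyad{v}$, so
\begin{align}
\E\big[1-\Tr(S_x\sigma_x)\,\big|\,n_x\big]\leq1-\frac{n_x+1}{n_x+Db}\leq\frac{Db}{n_x+1}.
\end{align}
For $n_x=0$ take $v$ uniformly at random. Since $n_x$ is binomial, $\E[p_x/(n_x+1)]\leq1/(N_1+1)$. Sum over the $d/D$ values of $x$.
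\end{proof}

For any contraction $T$, the identity $\rho-T\rho T^\dagger=(\I-T)\rho+T\rho(\I-T)^\dagger$ gives
\begin{align}
\|\rho-T\rho T^\dagger\|_1\leq2\|(\I-T)\rho^{1/2}\|_2. \label{eq:gentle}
\end{align}

\section{Estimation inside the subspace}\label{ap:coherence}

\subsection{Node 3-designs}

The matrix $X$ of Eq.~\eqref{eq:X} satisfies $\E X=\rho$ \cite{MDP}. We first show that every operator $O$ obeys
\begin{align}
\E|\Tr(OX)|^2\leq3^M\|O\|_2^2. \label{eq:shadow}
\end{align}
For one node this is the shadow bound of \cite{HKP}. In dimension $D$, write $O=O_0+o\I$ with $O_0$ traceless, and put $c=(D+1)/(D+2)$. The maps
\begin{align}
\mathcal{F}(O)=\sqrt c\,O_0+\frac{o}{2\sqrt c}\,\I,\qquad
\mathcal{G}(O)=\sqrt c\,O_0+o\sqrt{\frac{1-1/(2c)}{D}}\,\I
\end{align}
are Hilbert--Schmidt contractions. The third Haar moment gives
\begin{align}
\E[\Tr(O^\dagger X)\Tr(O'X)]={}&\Tr(\rho)\,\langle\mathcal{G}(O),\mathcal{G}(O')\rangle\nonumber\\
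&+\langle\mathcal{F}(O),\rho\,\mathcal{F}(O')\rangle+\langle\mathcal{F}(O),\mathcal{F}(O')\rho\rangle .
\end{align}
Both sides are linear in each of $\rho$, $O^\dagger$ and $O'$, so the identity tensorizes. For $M$ nodes it produces $3^M$ terms $\langle\tilde O,\mathcal{R}(\tilde O)\rangle$ with $\|\tilde O\|_2\leq\|O\|_2$. In each term, $\mathcal{R}$ multiplies by a marginal of $\rho$, from the left on some nodes and from the right on others. After vectorization, $\mathcal{R}$ is a partial transpose of that marginal, tensored with an identity. Partial transposition preserves the Hilbert--Schmidt norm, so $\mathcal{R}$ has operator norm at most one. This proves Eq.~\eqref{eq:shadow}.

We also use the matrix Bernstein inequality \cite{Tropp}. If $Z_1,\dots,Z_N$ are independent centered Hermitian $d\times d$ matrices with $\|Z_i\|_\infty\leq R$ and $\E Z_i^2\preceq v\I$, their average has norm at least $t$ with probability at most $2d\exp[-Nt^2/(2v+2Rt/3)]$. Spectral truncation of the summands is a standard device \cite{Minsker}.

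\begin{lemma}\label{lem:design}
Let $T$ be a known contraction with $\|T\|_2^2\leq k$, where $k\geq1$. From $\mathcal{O}(3^Mkr^2\log d/\epsilon^2)$ copies, Step~2(a) with $TXT^\dagger$ in place of $\Pi X\Pi$ gives $\|\hat L_r-T\rho T^\dagger\|_1\leq\epsilon$ with probability at least $0.9$.
\end{lemma}

\begin{proof}
Put $Y=TXT^\dagger$. For a unit vector $u$ and an orthonormal basis $\{w\}$, Eq.~\eqref{eq:shadow} gives
\begin{align}
\bra{u}\E Y^2\ket{u}=\sum_w\E|\bra{w}TXT^\dagger\ket{u}|^2\leq3^Mk=:v.
\end{align}
Let $t=\epsilon/(8r)$, and obtain $\tilde Y$ by clipping the eigenvalues of $Y$ to $[-v/t,v/t]$. Then $\pm(Y-\tilde Y)\preceq tY^2/v$, so $\|\E\tilde Y-T\rho T^\dagger\|_\infty\leq t$. Also $\tilde Y^2\preceq Y^2$. By Bernstein's inequality, the average $\hat L$ of $N_2$ samples of $\tilde Y$ is within $2t$ of $T\rho T^\dagger$ in operator norm, except with probability $2d\exp[-3N_2t^2/(10v)]$. In that case $\hat L_r-T\rho T^\dagger$ has operator norm at most $4t$ and rank at most $2r$.
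\end{proof}

\subsection{Pair measurements}

Here we use the result of O'Donnell and Wright \cite{OW} that $n$ copies of a $D$-dimensional state $\sigma$ give an estimate with $\E\|\hat\sigma-\sigma\|_2^2\leq4D/n$.

\begin{lemma}\label{lem:pair}
From $\mathcal{O}(16^Md_A^2br/\epsilon^2)$ copies, Step~2(b) gives $\|\hat L_r-\Pi\rho\Pi\|_1\leq\epsilon$ with probability at least $0.9$.
\end{lemma}

\begin{proof}
Let $m=M-1$. Node $j\leq m$ measures the POVM with effects
\begin{align}
\frac{1}{8d_j}\big(\ket{x_j}+\omega_j\ket{y_j}\big)\big(\bra{x_j}+\bar\omega_j\bra{y_j}\big),\qquad 1\leq x_j,y_j\leq d_j,\quad\omega_j\in\{\pm1,\pm i\}.
\end{align}
Let $E_z$, with $z=(x,y,\omega)$, be the product effect on $A$, and write $\bar\omega=\prod_j\bar\omega_j$. Summing over the phases gives
\begin{align}
\bra{x}\rho\ket{y}=2^md_A\sum_\omega\bar\omega\,\Tr_A(E_z\rho). \label{eq:block}
\end{align}
Let $Q_{xy}$ project onto the span of the ranges of $S_x$ and $S_y$. It has rank at most $2b$. On outcome $z$ the hub measures $\{Q_{xy},\I-Q_{xy}\}$ and keeps its share if it finds $Q_{xy}$. Write $Q_{xy}\Tr_A(E_z\rho)Q_{xy}=p_z\sigma_z$ with $\sigma_z$ a state, so that $\sum_zp_z\leq1$.

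The hub obtains a binomial number $n_z$ of copies of $\sigma_z$, estimates $\sigma_z$ by $\hat\sigma_z$, and sets $Y_z=(n_z/N_2)\hat\sigma_z$. Then
\begin{align}
\E\|Y_z-p_z\sigma_z\|_2^2\leq\frac{16b\,p_z}{N_2}+\frac{2p_z}{N_2}\leq\frac{18b\,p_z}{N_2}.
\end{align}
Define $\hat L=2^md_A\sum_z\bar\omega\,\ketbra{x}{y}\otimes S_xY_zS_y$. Equation~\eqref{eq:block} and the Cauchy--Schwarz inequality over the $4^m$ phases give
\begin{align}
\E\|\hat L-\Pi\rho\Pi\|_2^2\leq18\cdot16^md_A^2b/N_2.
\end{align}
Finally $\|\hat L_r-\Pi\rho\Pi\|_1\leq2\sqrt{2r}\,\|\hat L-\Pi\rho\Pi\|_2$, and Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Take $N_1=\lceil640\,dr/\epsilon^2\rceil$. By Lemma~\ref{lem:support} and Eq.~\eqref{eq:gentle}, $\|\rho-\Pi\rho\Pi\|_1\leq\epsilon/4$ with probability at least $0.9$. Apply the cheaper of Lemma~\ref{lem:design}, with $k=d_Ab$, and Lemma~\ref{lem:pair}, at accuracy $\epsilon/4$. Then $\|\hat L_r-\rho\|_1\leq\epsilon/2$ with probability at least $0.8$. Passing to the closest state at most doubles the error.
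\end{proof}

\section{Several memories}\label{ap:many}

Intersections of subspaces obtained from principal submatrices have been used for algebraic low-rank reconstruction \cite{Sofi}. We need a version that holds for every state and tolerates errors.

\begin{proof}[Proof of Theorem~\ref{theo:many}]
Run Step~1 in rounds $j=1,\dots,M$, with node $j$ as the hub in round $j$. In that round, nodes $1,\dots,j-1$ use fresh independent Haar-random bases, and nodes $j+1,\dots,M$ use their computational bases. Denote the two product bases by $\{x\}$ and $\{z\}$. The round returns
\begin{align}
\Pi_j=\sum_{x,z}\dyad{x}\otimes S_{xz}\otimes\dyad{z},\qquad\Tr S_{xz}\leq b_j:=\min\{r,d_j\}.
\end{align}
Put $T=\Pi_M\cdots\Pi_1$. Since $\I-T=\sum_j\Pi_M\cdots\Pi_{j+1}(\I-\Pi_j)$, Lemma~\ref{lem:support} and Eq.~\eqref{eq:gentle} give $\E\|\rho-T\rho T^\dagger\|_1\leq2M\sqrt{dr/N_1}$. So $\mathcal{O}(M^3dr/\epsilon^2)$ copies in total make this error at most $\epsilon/4$ with probability $0.9$.

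It remains to bound $\|T\|_2^2$. Let $K_0=\I$ and $K_j=\Pi_jK_{j-1}\Pi_j$, so that $K_M=TT^\dagger$. By induction, $K_j=\sum_zK_j^z\otimes\dyad{z}$ is block diagonal in the computational basis of the nodes after $j$. Let $t_j=\max_z\Tr K_j^z$, with $t_0=1$. With $c$ ranging over the computational basis of node $j$,
\begin{align}
\Tr K_j^z=\sum_{x,c}\bra{x}K_{j-1}^{cz}\ket{x}\,\bra{c}S_{xz}\ket{c}. \label{eq:rec}
\end{align}

For $K\succeq0$ and a Haar-random unit vector $u\in\C^D$, we have $\E\bra{u}K\ket{u}^p\leq p!\,(\Tr K/D)^p$. The bases of round $j$ are independent of $K_{j-1}$, so we can apply this to one node at a time. Take $p=\lceil\log(10Md)\rceil$. Markov's inequality and a union bound over the $d$ triples $(x,c,z)$ and the $M$ rounds show that, with probability $0.9$,
\begin{align}
\bra{x}K_{j-1}^{cz}\ket{x}\leq\frac{e\,p^{j-1}t_{j-1}}{d_1\cdots d_{j-1}}\qquad\text{for all }j,x,c,z.
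\end{align}
Equation~\eqref{eq:rec} then gives $t_j\leq e\,p^{j-1}b_jt_{j-1}$. Hence $\|T\|_2^2\leq e^Mp^{M(M-1)/2}\prod_jb_j$. Apply Lemma~\ref{lem:design} at accuracy $\epsilon/4$ and output the closest state. The total failure probability is at most $0.3$.
\end{proof}

\section{Fisher information of separable measurements}\label{ap:fisher}

In this appendix $n$ is a number of copies, and $E_i^{uv}$ denotes $\ketbra{u}{v}$ acting on copy $i$. The first node has space $\C^a$. The second has space $H\oplus L$, with $\dim H=s\geq a$ and $\dim L=\ell$. We prove one matrix inequality for each node and then combine them.

\subsection{Swap correlations}

\begin{lemma}\label{lem:swap}
Let $\psi\in(\C^a)^{\otimes n}$ be a unit vector and let $F_{ij}$ swap copies $i$ and $j$. Define $K_{ii}=a$ and $K_{ij}=\bra{\psi}F_{ij}\ket{\psi}$ for $i\neq j$. Then $K\succeq0$, and the positive semidefinite matrix
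\begin{align}
Q=(K-a)^2(K+a)^{-1}=K-3a+4a^2(K+a)^{-1} \label{eq:Q}
\end{align}
satisfies $Q_{ii}\leq2$ for every $i$.
\end{lemma}

\begin{proof}
The real matrix $K$ is the Gram matrix of the vectors $\bigoplus_{uv}E_i^{uv}\psi$, so $K\succeq0$. Fix $i$ and a real vector $c$ with $c_i=0$. Put $m^{uv}=\sum_jc_jE_j^{uv}$ and
\begin{align}
Y=\sum_{j\neq i}c_jF_{ij}=\sum_{uv}E_i^{uv}m^{vu}.
\end{align}
Using $\sum_v[m^{vu},m^{wv}]=\sum_jc_j^2(\delta_{uw}-aE_j^{wu})$, we find
\begin{align}
Y^2=\sum_{uvw}E_i^{uw}m^{vu}m^{wv}=\sum_{uvw}E_i^{uw}m^{wv}m^{vu}+\|c\|^2-a\sum_{j\neq i}c_j^2F_{ij}.
\end{align}
Let $\chi_v=\sum_u\ket{u}_0\otimes m^{vu}\psi$, where $0$ labels an auxiliary copy. The first sum on the right has expectation
\begin{align}
\sum_v\bra{\chi_v}F_{0i}\ket{\chi_v}\leq\sum_v\|\chi_v\|^2=c^TKc.
\end{align}
Therefore $[(K-a)c]_i^2=\langle Y\rangle^2\leq c^TKc+(a+1)\|c\|^2$.

For a general real $c$, apply this to $c'=c-c_ie_i$, where $e_i$ is the $i$-th basis vector. We have $[(K-a)c']_i=[(K-a)c]_i$ and $c'^TKc'\leq2c^TKc+2ac_i^2$. Hence $[(K-a)c]_i^2\leq2c^T(K+a)c$. The choice $c=(K+a)^{-1}(K-a)e_i$ gives $Q_{ii}^2\leq2Q_{ii}$.
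\end{proof}

\subsection{A single excitation}

Let $\mathcal{K}_i$ be the subspace of $(H\oplus L)^{\otimes n}$ in which copy $i$ lies in $L$ and all other copies lie in $H$. For each vector $h$ of a basis of $H$, let $V_{ih}:\mathcal{K}_i\to L\otimes H^{\otimes n}$ move the factor $L$ to the front and place $\ket{h}$ in position $i$. Define
\begin{align}
U_{ij}=\sum_hV_{ih}^\dagger V_{jh}.
\end{align}
Then $U_{ii}=s\I$. For $i\neq j$, $U_{ij}$ is the swap of copies $i$ and $j$, a unitary from $\mathcal{K}_j$ to $\mathcal{K}_i$.

\begin{lemma}\label{lem:hop}
Let $O$ be a real symmetric $n\times n$ matrix with zero diagonal and $\|O\|_\infty\leq1$. The block operator $W=(O_{ij}U_{ij})_{ij}$ on $\bigoplus_i\mathcal{K}_i$ satisfies
\begin{align}
\|W\|_\infty\leq\Lambda_n:=C\log^3(2ns),
\end{align}
where $C$ is an absolute constant, chosen so that $\Lambda_n\geq1$.
\end{lemma}

\begin{proof}
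We bound products of $W$ along paths that never revisit a copy. A random coloring, in the spirit of \cite{AYZ}, then shows that such products detect the norm of $W$. We identify a set of indices with its coordinate projector.

\emph{Paths.} We claim that pairwise disjoint sets $P_0,\dots,P_m$ satisfy
\begin{align}
\|P_mWP_{m-1}\cdots WP_0\|_\infty\leq ns^2. \label{eq:path}
\end{align}
Since $V_{ih}V_{ih'}^\dagger=E_i^{hh'}$, the block $(i_m,i_0)$ of this product is $\sum_{h_m,h_1}V_{i_mh_m}^\dagger\Omega^{h_mh_1}V_{i_0h_1}$, where
\begin{align}
\Omega^{h_mh_1}=\sum O_{i_mi_{m-1}}\cdots O_{i_1i_0}\;E_{i_{m-1}}^{h_mh_{m-1}}\cdots E_{i_1}^{h_2h_1}.
\end{align}
The sum is over the intermediate indices $i_t\in P_t$ and $h_t$. The matrix units act on different copies. Transposing $\Omega^{h_mh_1}$ therefore transposes each unit, with no need to reorder them. The result is a block of
\begin{align}
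O\,\mathcal{S}P_{m-1}\,O\cdots\mathcal{S}P_1\,O,\qquad\mathcal{S}=\sum_{i,h,h'}\dyad{i}\otimes\ketbra{h}{h'}\otimes E_i^{h'h}.
\end{align}
The operator $\mathcal{S}$ is a controlled swap, so this product is a contraction and $\|\Omega^{h_mh_1}\|_\infty\leq1$. Each of the $n\times n$ blocks in Eq.~\eqref{eq:path} thus has norm at most $s^2$, which proves the claim. (For $m=1$ the bound on the blocks is immediate.)

\emph{Coloring.} Let $\lambda=\|W\|_\infty$. Replacing $O$ by $-O$ if needed, take a unit vector $u$ with $Wu=\lambda u$. Set
\begin{align}
m=\lceil\log_2(2ns^2)\rceil,\qquad g=m+1,\qquad p=\frac{1}{16g^3}.
\end{align}
We may assume $\lambda\geq6g/\sqrt p$, since otherwise the lemma holds. Draw independent sets $R_0,\dots,R_m$, each containing every index independently with probability $p$. Let $D_t$ be the complement of $R_0\cup\dots\cup R_{t-1}$. The sets $P_t=R_tD_t$ are disjoint. Define $v_0=u$ and $v_{t+1}=WP_tv_t/(p\lambda)$. Then
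\begin{align}
v_{t+1}-u=\frac W\lambda\big[D_t(v_t-u)-(\I-D_t)u\big]+\frac W\lambda\Big(\frac{R_t}{p}-\I\Big)D_tv_t.
\end{align}
We have $\E\|(\I-D_t)u\|^2\leq gp$. A vector $w_j\in\mathcal{K}_j$ obeys $\|Ww_j\|^2=\sum_iO_{ij}^2\|w_j\|^2\leq\|w_j\|^2$. Independence of the indices then gives $\E\|W(R_t/p-\I)w\|^2\leq\|w\|^2/p$ for every fixed $w$. Since $R_t$ is independent of $D_tv_t$, the quantities $\delta_t=(\E\|v_t-u\|^2)^{1/2}$ satisfy
\begin{align}
\delta_{t+1}\leq\delta_t+\frac1{4g}+\frac{1+\delta_t}{6g}.
\end{align}
By induction $\delta_t\leq t/(2g)$ for $t\leq g$. Some realization therefore has $\|v_g\|\geq1/2$. Equation~\eqref{eq:path} gives $\|v_g\|\leq(p\lambda)^{-g}\lambda ns^2$. It follows that $\lambda^m\leq2ns^2p^{-m-1}$, so $\lambda\leq2p^{-1-1/m}=\mathcal{O}(m^3)$.
\end{proof}

\subsection{The information bound}

Let $P$ project onto $\C^a\otimes H$, and put $q=as$ and $\tau=P/q$. The parameter $\theta$ is a linear map from $\C^a\otimes H$ to $\C^a\otimes L$. Gradients are taken with respect to the real and imaginary parts of its entries.

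\begin{proposition}\label{prop:fisher}
Let $\{E_y\}$ be a finite POVM on $n$ copies whose effects are separable between the nodes. Put $p_y(\theta)=\Tr[E_y(\tau+\theta+\theta^\dagger)^{\otimes n}]$. Then $p_y(0)=0$ implies $\nabla p_y(0)=0$, and
\begin{align}
\sum_{y:\,p_y(0)>0}\frac{\|\nabla p_y(0)\|^2}{p_y(0)}\leq36\,\Lambda_n\,nq^2\ell.
\end{align}
\end{proposition}

\begin{proof}
Refining the POVM cannot decrease the sum. So assume that each effect is $\dyad{\psi}\otimes\dyad{\phi}$ with $\|\psi\|=1$. Let $\phi_0$ and $\phi_i$ be the components of $\phi$ in $H^{\otimes n}$ and $\mathcal{K}_i$. Let $\hat\phi_0=\phi_0/\|\phi_0\|$, or $\hat\phi_0=0$ if $\phi_0=0$. Define
\begin{align}
\alpha_i=\big(\bra{\psi}E_i^{uv}\ket{\psi}\big)_{uv},\qquad
\beta_i=\bigoplus_h\big(\I_L\otimes\langle\hat\phi_0|\big)V_{ih}\phi_i,\qquad
Z=\sum_i\alpha_i\otimes\beta_i.
\end{align}
The constant term of $p_y$ is $q^{-n}\|\phi_0\|^2$. Its linear term is $2q^{1-n}\,{\rm Re}\sum_i\bra{\psi\otimes\phi_i}\theta_i\ket{\psi\otimes\phi_0}$, where $\theta_i$ acts on copy $i$. Hence
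\begin{align}
\|\nabla p_y(0)\|^2=4q^{2-n}\|Z\|^2\,p_y(0), \label{eq:score}
\end{align}
which also proves the first assertion.

Let $G^A$ and $G^B$ be the Gram matrices of the $\alpha_i$ and the $\beta_i$. Take $K$ and $Q$ from Lemma~\ref{lem:swap}, and let $K^B_{ij}=\bra{\phi_i}U_{ij}\ket{\phi_j}$ be the Gram matrix of the vectors $\bigoplus_hV_{ih}\phi_i$. Applying a common contraction to a family of vectors decreases its Gram matrix, so $G^A\preceq K$ and $G^B\preceq K^B$. The Cauchy--Schwarz inequality gives
\begin{align}
\|\beta_i\|^2\leq\sum_h\big\|\bra{h}_i\hat\phi_0\big\|^2\,\|\phi_i\|^2\leq\|\phi_i\|^2.
\end{align}
Write $\Sigma=\sum_{i=1}^n\|\phi_i\|^2$. The matrices $G^A$, $K$ and $Q$ are real symmetric, and $K\preceq Q+3a$. Therefore
\begin{align}
\|Z\|^2=\Tr(G^AG^B)\leq\Tr(KG^B)\leq3a\Sigma+\Tr(QK^B).
\end{align}
By Lemma~\ref{lem:swap}, the diagonal entries contribute at most $2s\Sigma$ to $\Tr(QK^B)$. By Eq.~\eqref{eq:Q}, the off-diagonal part of $Q-K$ is that of $4a^2(K+a)^{-1}$. It is a difference of two positive matrices of norm at most $4a$, so its norm is at most $4a$. Lemma~\ref{lem:hop} now gives
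\begin{align}
\|Z\|^2\leq(3a+2s+4a\Lambda_n)\,\Sigma+\sum_{i\neq j}K_{ij}K^B_{ij}. \label{eq:pointwise}
\end{align}

The right side is linear in the effect. For $i\neq j$, the term $K_{ij}K^B_{ij}$ is the trace of the effect against $F_{ij}\otimes U_{ij}$, with $U_{ij}$ extended by zero. This operator is traceless, because $U_{ij}$ maps $\mathcal{K}_j$ to the orthogonal space $\mathcal{K}_i$. These terms therefore cancel in the sum over all outcomes. The sum of $\Sigma$ over all outcomes is $na^n\ell s^{n-1}=nq^n\ell/s$. Equations~\eqref{eq:score} and~\eqref{eq:pointwise}, together with $a\leq s$, finish the proof.
\end{proof}

\section{Hard low-rank states}\label{ap:hard}

We now prove Theorem~\ref{theo:lower}. The symbol $\gtrsim$ hides constants that depend only on $\eta$, and $\Gamma$ denotes partial transposition. We use three standard facts.
\begin{itemize}
\item A bipartite Hermitian operator $\I+\Delta$ is separable if $\|\Delta\|_2\leq1$ \cite{GB}.
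\item A $k\times q$ matrix with $k\geq q$, whose entries have independent centered real and imaginary parts bounded by $\gamma$, has operator norm at most $C_0\gamma\sqrt k$ with probability $0.998$. Here $C_0$ is absolute \cite{Vershynin}.
\item Give $\nu$ real parameters independent priors with density $\gamma^{-1}\cos^2(\pi x/2\gamma)$ on $[-\gamma,\gamma]$. If a smooth positive model has Fisher information of trace at most $J$ throughout this cube, every estimator has mean squared error at least $\nu^2/(J+\nu\pi^2/\gamma^2)$. This is the van Trees inequality \cite{GL}.
\end{itemize}

\subsection{Dimensions and the masking state}

If $\min\{d_A,\sqrt r\}<4$, the theorem follows from the bound $\Omega(dr/\epsilon^2)$ of \cite{SSW}. Otherwise fix an integer $p\geq\max\{2,2^{1/\eta}\}$. Let $a=p^t$, with $t\geq0$, be the largest power of $p$ not exceeding $\min\{d_A,\sqrt r\}/4$. Note that $2^t\leq\min\{a,d_A^\eta\}$. Let $D$ be the largest multiple of $a$ not exceeding $\min\{d_B,r/2^{t+1}\}$, so that $D\geq4a$. Set
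\begin{align}
s=\left\lfloor\min\left\{\frac r{2a},\frac D2\right\}\right\rfloor,\qquad\ell=D-s,\qquad q=as,\qquad k=a\ell.
\end{align}
Then $\ell\geq s\geq a$ and $q\leq r/2$. Since $\min\{d_A,\sqrt r\}\,d_B\geq r$ and $a\geq2^t$, we have $aD\gtrsim r$. Consequently
\begin{align}
q\gtrsim r,\qquad a^2\gtrsim\min\{r,d_A^2\},\qquad\ell\gtrsim d_A^{-\eta}\min\{r,d_B\}. \label{eq:dims}
\end{align}
All states below live on $\C^a\otimes\C^D$, with $\C^D=H\oplus L$ as in Appendix~\ref{ap:fisher}. Compressing a measurement to this subspace preserves separability.

The rank of a separable state can differ from that of its partial transpose \cite{DTT}. We need a large difference with a controlled smallest eigenvalue. Let $v_z=(1,z,\dots,z^{p-1})$ and define the separable state
\begin{align}
\sigma_p\propto\int_{|z|\leq1}\dyad{v_z}\otimes\dyad{v_z}\,{\rm d}^2z.
\end{align}
The entries of $v_z\otimes v_z$ are powers of $z$ of degree at most $2p-2$, so $\sigma_p$ has rank at most $2p-1$. The entries $z^i\bar z^j$ of $v_z\otimes\bar v_z$ are linearly independent functions on the disk, so $\sigma_p^\Gamma$ is positive definite. Let $\sigma$ be $\sigma_p^{\otimes t}$, tensored with a maximally mixed state of dimension $D/a$ at the second node. Then $\sigma$ is separable, and
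\begin{align}
{\rm rank}(\sigma)\leq2^tD\leq r/2,\qquad\sigma^\Gamma\succeq\mu\I,\qquad\mu=d^{-C'_\eta}, \label{eq:mask}
\end{align}
for a constant $C'_\eta$ that depends only on $p$.

\subsection{Two indistinguishable families}

Suppose a separable measurement solves the tomography problem. Repeat it a constant number of times, select an output within $2\epsilon$ of a majority of the outputs, and round it to a finite $\epsilon$-net. This gives a finite separable POVM with error at most $4\epsilon$ with probability $0.999$. It suffices to bound its number of copies $N$. We may assume $N\leq d^3/\epsilon^2$, since otherwise Eq.~\eqref{eq:lower} holds.

Let $\theta$ be a $k\times q$ matrix whose $\nu=2kq$ real coordinates lie in $[-\gamma,\gamma]$, where
\begin{align}
\gamma=\frac{C_1\epsilon}{q\sqrt k},\qquad C_1=200C_0.
\end{align}
Then $q\|\theta\|_2^2\leq\zeta:=2C_1^2\epsilon^2$. Put $\kappa=16k\zeta$, which is at most $1/8$ for large $C_\eta$. Define
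\begin{align}
\rho_\theta&=\frac\sigma2+\frac{(P+2q\theta)(P+2q\theta)^\dagger}{2q\,(1+4q\|\theta\|_2^2)},\\
\rho'_\theta&=\frac\sigma2+\frac\tau4+\omega_\theta,\qquad
\omega_\theta=\Big(\frac14-\kappa\Big)\tau+\kappa\,\frac{\I-P}{k}+\theta+\theta^\dagger.
\end{align}
The state $\rho_\theta$ has rank at most $r$. The operator $\omega_0$ is positive definite and acts only on the second node. Moreover,
\begin{align}
\big\|\omega_0^{-1/2}(\theta+\theta^\dagger)\,\omega_0^{-1/2}\big\|_2^2=\frac{2qk\|\theta\|_2^2}{(1/4-\kappa)\kappa}\leq1.
\end{align}
Hence $\omega_\theta$ is separable, and $\rho'_\theta$ is a separable state.

The two families agree to first order in $\epsilon$: the difference $\Delta=\rho_\theta-\rho'_\theta$ has $\|\Delta\|_2=\mathcal{O}(\kappa+\zeta)=\mathcal{O}(d\epsilon^2)$. By Eq.~\eqref{eq:mask}, $(\rho'_\theta)^\Gamma\succeq\mu\I/2$. For large $C_\eta$ it follows that $\rho_\theta^\Gamma$ is also a state. Bounding the relative entropy $S$ by the Petz--R\'enyi divergence of order two gives
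\begin{align}
N\,S\big(\rho_\theta^\Gamma\,\big\|\,(\rho'_\theta)^\Gamma\big)\leq\frac{2N\|\Delta\|_2^2}{\mu}=\mathcal{O}\left(\frac{d^5\epsilon^2}{\mu}\right).
\end{align}
The partial transposes of separable effects form a POVM, and transposing both states and effects leaves all probabilities unchanged. By Pinsker's inequality, for large $C_\eta$ the outcome distributions under $\rho_\theta$ and $\rho'_\theta$ are within $0.001$ in total variation. Also $\|\Delta\|_1\leq\epsilon$. The measurement therefore estimates $\rho'_\theta$ to error $5\epsilon$ with probability at least $0.998$, although $\rho'_\theta$ need not satisfy the rank promise.

\subsection{The van Trees argument}

Let $J$ be the largest trace of the Fisher information of the outcome, under the family $\rho'_\theta$, over the cube. Every nonzero effect has positive probability, because $(\rho'_\theta)^\Gamma$ is positive definite. For each $\theta$ in the cube there is a separable state $\chi_\theta$ with
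\begin{align}
\rho'_{\theta+\xi}=\tfrac14\big(\tau+4\xi+4\xi^\dagger\big)+\tfrac34\chi_\theta.
\end{align}
Expand the $N$-th tensor power as a mixture over the set of copies that receive the first term. Contracting the other copies with $\chi_\theta$ leaves a separable POVM on at most $N$ copies. Proposition~\ref{prop:fisher} and the joint convexity of $(v,x)\mapsto\|v\|^2/x$ give
\begin{align}
J\leq16\cdot36\,\Lambda_NNq^2\ell. \label{eq:J}
\end{align}

Now draw $\theta$ from the cosine-squared prior. Let $\Theta$ be the set of points of the cube with operator norm at most $C_0\gamma\sqrt k$. Let $\hat\theta$ be a point of $\Theta$ closest in trace norm to $(\I-P)(\hat\rho-\sigma/2)P$, with $\hat\rho$ compressed to $\C^a\otimes\C^D$. Note that $(\I-P)(\rho'_\theta-\sigma/2)P=\theta$. With probability at least $0.996$, we thus have $\theta\in\Theta$ and $\|\hat\theta-\theta\|_1\leq10\epsilon$. On this event,
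\begin{align}
\|\hat\theta-\theta\|_2^2\leq10\epsilon\cdot2C_0\gamma\sqrt k=\nu\gamma^2/20.
\end{align}
On its complement the squared error is at most $4\nu\gamma^2$. So $\E\|\hat\theta-\theta\|_2^2\leq0.066\,\nu\gamma^2$.

If $J\leq\nu/\gamma^2$, the van Trees inequality would give a mean squared error of at least $\nu\gamma^2/(1+\pi^2)>0.09\,\nu\gamma^2$. Hence $J>\nu/\gamma^2=2k^2q^3/(C_1\epsilon)^2$. Comparing with Eq.~\eqref{eq:J},
\begin{align}
N\gtrsim\frac{a^2\ell q}{\Lambda_N\,\epsilon^2}.
\end{align}
Finally, $\Lambda_N=\mathcal{O}(\log^3(1/\epsilon))$, because $N\leq d^3/\epsilon^2$ and $\epsilon\leq1/d$. Substituting Eq.~\eqref{eq:dims} proves Theorem~\ref{theo:lower}. \qed

\end{document}
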